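\documentclass{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{alg}[theorem]{Algorithm}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hz}{\hat z}

\begin{document}

\title[Optimal best-iterate rates for anchored splitting methods]
{Optimal Best-Iterate Rates for Anchored Forward-Reflected-Backward, Golden Ratio and Hybrid Proximal Extragradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Monotone inclusion; Halpern iteration; forward-reflected-backward method; golden ratio algorithm; self-adaptive step size; strong convergence; rate of convergence.\\
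{\rm 2020} {\it Mathematics Subject Classification}: 47H05; 47J25; 65K15; 90C25}

\begin{abstract}
An anchor is commonly added to a splitting method for a solvable monotone inclusion $0\in(S+T)x$ in a Hilbert space in order to obtain strong convergence. We show that it also accelerates the method. If the method satisfies a Fej\'er-type inequality, and the anchoring weights are of order $1/n$ and compatible with the step sizes, then it inherits in mean square the rate of the exact anchored proximal point method. For Lipschitz $T$ and suitable weights, the anchored, inertial and viscosity forward-reflected-backward methods of Izuchukwu, Reich, Shehu and Taiwo, with their own self-adaptive steps, therefore produce residuals with $\sum_{n\ge N}\|r_n\|^2=O(1/N)$. The best of the first $N$ residuals is thus $O(1/N)$, which is the optimal order. We prove the same bound, and strong convergence, for an anchored adaptive golden ratio algorithm without line search, when $S$ is a subdifferential and $T$ is only locally Lipschitz. For general maximal monotone $S$ and for $T$ uniformly continuous on bounded sets, a backtracking version of the forward-reflected-backward method adapts to the modulus of continuity of $T$ near the limit. We also obtain a pointwise $O(1/N)$ bound for the anchored hybrid proximal extragradient method with a constant step and any fixed relative tolerance below one. The $O(1/N)$ bounds concern the best iterate, not the last one.
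\end{abstract}

\maketitle

\section{Introduction}\label{Se1}

\noindent We consider the monotone inclusion
\begin{equation}\label{MIP}
\text{find } x\in\Hh \text{ such that } 0\in(S+T)x
\end{equation}
in a real Hilbert space $\Hh$. Here $S$ is maximal monotone and is used through its resolvents $J_{aS}=(I+aS)^{-1}$, while $T:\Hh\to\Hh$ is monotone and continuous and is evaluated directly. The quality of a point $x_n$ is measured by the norm of a \emph{residual} $r_n\in(S+T)x_n$.

For Lipschitz $T$, the basic splitting methods are Tseng's forward-backward-forward method \cite{Tseng}, the forward-reflected-backward method of Malitsky and Tam \cite{MT} and, when $S$ is a subdifferential, Malitsky's golden ratio algorithm \cite{GRAAL}. The last two evaluate $T$ once per iteration. Their standard analyses give weak convergence and a best residual of order $N^{-1/2}$ after $N$ iterations. The usual way to get strong convergence is to add an anchor $v$, as in Halpern's iteration \cite{Halpern}. Izuchukwu, Reich, Shehu and Taiwo \cite{IRST} did this for the forward-reflected-backward method:
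\begin{equation}\label{FRAB}
\begin{split}
w_n=J_{\delta_nS}\big(&\alpha_nv+(1-\alpha_n)w_{n-1}-\delta_nTw_{n-1}\\
&-(1-\alpha_n)\delta_{n-1}(Tw_{n-1}-Tw_{n-2})\big).
\end{split}
\end{equation}
Their step size $\delta_n$ is computed from the iterates. They proved strong convergence of \eqref{FRAB} and of its inertial and viscosity variants. They left open the rates of these methods, and the construction of a strongly convergent anchored golden ratio algorithm.

A second line of work uses the anchor for speed. Halpern and viscosity iterations for a nonexpansive map have residual $O(1/n)$ \cite{SS,Lieder,Kim}. For \eqref{MIP} with $\mathsf L$-Lipschitz $T$, a last-iterate bound $O(\mathsf LD/n)$, where $D$ is the initial distance to the solution set, holds for the methods in \cite{YR21,LK} (for $S=0$) and \cite{CZ,SHARP}; see also \cite{Chen,JY} for other anchored schemes. This order cannot be improved. Even for $S=0$ and affine $T$, in sufficiently high dimension, no deterministic method using $N$ evaluations of $T$ can guarantee a residual below a constant multiple of $\mathsf LD/N$ \cite{YR21}.

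These accelerated methods are designed around a potential function, which needs an accurate prediction of the next iterate. The single-call methods \cite{CZ,SHARP} evaluate $T$ at the predicted point and not at the iterate, and their step sizes depend on $\mathsf L$. An unknown $\mathsf L$ can be handled by backtracking with two forward evaluations per iteration \cite{LK}, or at the cost of a logarithmic factor \cite{Dia,LuMei}. Methods that need no line search under local Lipschitz continuity are given in \cite{GRAAL,OTL}. To our knowledge, no such method was known to reach the order $1/N$ for the residual; see the related discussion of last iterates in \cite{Shehu}.

The situation is similar for inexact resolvents. The hybrid proximal extragradient (HPE) method \cite{SoSv} allows a fixed relative tolerance, but its pointwise rate is $O(N^{-1/2})$ \cite{MS}. Regularization gives the optimal complexity up to a logarithm \cite{AMS}. The inexact Halpern methods of \cite{LTZ,YLHLT} keep the order $1/N$ when the errors decay sufficiently fast.

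\medskip
\noindent\textbf{Our Contributions.} We show that no special design is needed. For the plain anchored methods we prove
\begin{equation}\label{tail}
\sum_{n\ge N}\|r_n\|^2=O(1/N),\qquad\text{and hence}\qquad \min_{N<n\le 2N}\|r_n\|=O(1/N).
\end{equation}
\begin{itemize}
\item Theorem \ref{main} is a transfer principle. Take a method that satisfies a Fej\'er-type inequality, possibly with memory, and add an anchor or a viscosity term. If the weights are of order $1/n$ and satisfy conditions \eqref{adm} and \eqref{rate} below, then the quantity dissipated in that inequality has tail sums $O(1/N)$. The step sizes may depend on the iterates.
\item Theorem \ref{THPE} gives explicit bounds for the anchored HPE method, with arbitrary steps and any tolerance below one. For a constant step the pointwise rate is $O(1/N)$, without a logarithm. This covers the anchored Tseng and extragradient methods.
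\item Theorem \ref{TFRB} proves \eqref{tail} for the methods of \cite{IRST} with constant inertia, for Lipschitz $T$ and weights $c/(n+d)$ with $c$ not too small. The step size rule of \cite{IRST} is unchanged.
\item Theorem \ref{TUNI} concerns \eqref{FRAB} with a backtracking rule that lets the steps grow and rejects $O(\log N)$ trials in total. If $T$ is uniformly continuous on bounded sets, the method converges strongly. Its best residual is eventually at most $C\omega(D/N)$, where $C$ is an absolute constant and $\omega$ is any concave modulus of continuity of $T$ near the limit.
\item Theorem \ref{TGR} proves strong convergence and \eqref{tail} for an anchored adaptive golden ratio algorithm, when $S$ is a subdifferential and $T$ is locally Lipschitz. The method has no line search and uses one forward and one backward evaluation per iteration. The operator $T$ need not be bounded on bounded sets.
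\end{itemize}
In all these methods $r_n$ is available at no extra cost, so the minimum in \eqref{tail} can be selected. For an individual iterate, \eqref{tail} gives only $\|r_n\|=O(n^{-1/2})$. We do not prove a last-iterate bound of order $1/n$.

The proofs compare each method with the exact anchored proximal point method run with the same steps. This comparison is due to Yoon and Ryu \cite{Flock} and is also used in \cite{SHARP}. There a method's own potential is available, and the comparison is used to show that the paths merge and converge strongly. We use the comparison to obtain the rate itself. The Fej\'er inequality is usually tested at a solution. We test it at the moving exact iterate, and this costs only a constant times the squared residual of that iterate.

\medskip
\noindent\textbf{Organization.} Section \ref{Se2} collects standard facts, and Section \ref{Se3} proves the transfer principle. Sections \ref{Se4}, \ref{Se5} and \ref{Se6} apply it to the methods of \cite{IRST}, to the backtracking method and to the golden ratio algorithm. Section \ref{Se7} lists some open questions.

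\section{Preliminaries}\label{Se2}

\noindent We write $\Gr(A)$ for the graph of an operator $A$, and $P_Z$ for the metric projection onto a closed convex set $Z$. The $\varepsilon$-enlargement $A^\varepsilon x$ consists of all $r$ such that $\ip{r-\rho}{x-y}\ge-\varepsilon$ for every $(y,\rho)\in\Gr(A)$. The letter $C$ denotes a constant that may change from line to line. The following facts can be found in \cite{BC}.

\begin{lemma}\label{facts}
Let $A$ be maximal monotone.
\begin{itemize}
\item[(i)] $J_{aA}$ is firmly nonexpansive for $a>0$, and $\Gr(A)$ is sequentially closed in the weak$\times$strong topology.
\item[(ii)] The function $a\mapsto\|u-J_{aA}u\|/a$ is nonincreasing and is at most $\|r\|$ for every $r\in Au$. Moreover, $J_{aA}u$ converges strongly as $a\downarrow0$.
\item[(iii)] If $T:\Hh\to\Hh$ is monotone and continuous, then $A+T$ is maximal monotone.
\end{itemize}
\end{lemma}

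\begin{lemma}\label{basic}
Let $r\in A^\varepsilon x$, $a>0$ and $z=\hz-ar$. Then, for every $(y,\rho)\in\Gr(A)$,
\[
\|z-y\|^2\le\|\hz-y\|^2-2a\ip{\rho}{x-y}+\|z-x\|^2-\|\hz-x\|^2+2a\varepsilon .
\]
\end{lemma}
\begin{proof}
Expanding the squares gives $\|z-y\|^2-\|\hz-y\|^2=\|z-x\|^2-\|\hz-x\|^2-2a\ip{r}{x-y}$. Now use the definition of $A^\varepsilon$.
\end{proof}

\begin{lemma}[\cite{Xu}]\label{xu}
Let $s_n\ge0$ satisfy $s_n\le(1-\sigma_n)s_{n-1}+\sigma_nh_n+c_n$, where $\sigma_n\in[0,1]$, $\sum\sigma_n=\infty$, $\limsup h_n\le0$, $c_n\ge0$ and $\sum c_n<\infty$. Then $s_n\to0$.
\end{lemma}

\section{Comparison with the Anchored Proximal Point Method}\label{Se3}

\begin{ass}\label{AS1}${}$
\begin{itemize}
\item[(a)] $S$ is maximal monotone, $T:\Hh\to\Hh$ is monotone and continuous, and $A:=S+T$.
\item[(b)] $Z:=A^{-1}(0)$ is nonempty.
\item[(c)] $U:\Hh\to\Hh$ is a contraction with constant $\kappa\in[0,1)$.
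\end{itemize}
\end{ass}

\noindent Assumption \ref{AS1} is in force from now on. Let $z^*$ be the fixed point of $P_ZU$. A fixed anchor is the case $U\equiv v$. In that case we take $\kappa=0$, so that $z^*=P_Zv$, and we write $D=\|v-z^*\|$. Given a starting point $z_0$, steps $a_n>0$ and weights $\sigma_n\in(0,1]$, put
\[
G_n=(1-\sigma_n)I+\sigma_nU,\qquad \bar\sigma_n=(1-\kappa)\sigma_n,\qquad \mu_n=\frac{\sigma_n}{a_n},
\]
\[
R=\max\Big\{\|z_0-z^*\|,\ \frac{\|Uz^*-z^*\|}{1-\kappa}\Big\}.
\]
The map $G_n$ is Lipschitz with constant $1-\bar\sigma_n$. The following sequence is used only in the proofs and is never computed.

\begin{alg}\label{REF}
Set $y_0=z_0$ and, for $n\ge1$,
\[
u_n=G_ny_{n-1},\qquad y_n=J_{a_nA}u_n,\qquad \rho_n=(u_n-y_n)/a_n\in Ay_n .
\]
\end{alg}

\noindent Fix $\nu=1$ if $U$ is constant, and some $\nu\in(0,1-\kappa)$ otherwise. We call the steps and weights \emph{admissible} if there are $\zeta_n\ge0$ with $\sum\zeta_n<\infty$ such that
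\begin{equation}\label{adm}
t_n:=(1-\nu\sigma_n)\frac{\mu_{n-1}}{\mu_n}\le1+\zeta_n\qquad(n\ge2).
\end{equation}
The next lemma is a variable-step form of known estimates. The proof for constant $U$ uses the potential of \cite{Dia,YR21,LK}, and the proof for general $U$ follows the idea of \cite{SS}.

\begin{lemma}\label{lemref}
Let the steps and weights in Algorithm \ref{REF} be admissible.
\begin{itemize}
\item[(a)] $\|y_n-z^*\|\le R$, $\|Uy_n-y_n\|\le2R$ and $\|\rho_n\|\le C_0\mu_nR$, where $C_0$ depends only on $\kappa$, $\nu$, $\sigma_1$ and $\sum\zeta_n$.
\item[(b)] If $U\equiv v$, $\sigma_1=1$ and $t_n\le1$ for all $n\ge 2$, then $\|\rho_n\|\le2\mu_nD$.
\item[(c)] If $\sigma_n\to0$, $\mu_n\to0$ and $\sum\sigma_n=\infty$, then $y_n\to z^*$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $\|y_n-z^*\|\le\|u_n-z^*\|\le(1-\bar\sigma_n)\|y_{n-1}-z^*\|+\bar\sigma_nR$. The first two bounds in (a) follow. Put $\xi_n=\rho_n/\mu_n$. Firm nonexpansiveness gives $\|\xi_1\|\le R/\sigma_1$.

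Suppose that $U\equiv v$, and put $Y_n=y_n-v$. Then $Y_n=(1-\sigma_n)Y_{n-1}-\sigma_n\xi_n$, so
\[
Y_n-Y_{n-1}=-\sigma_n(Y_{n-1}+\xi_n),\qquad(1-\sigma_n)(Y_n-Y_{n-1})=-\sigma_n(Y_n+\xi_n).
\]
For $n\ge2$, multiply $\ip{\rho_n-\rho_{n-1}}{Y_n-Y_{n-1}}\ge0$ by $(1-\sigma_n)/(\sigma_n\mu_n)$. This gives
$\ip{\xi_n}{Y_n+\xi_n}\le\ip{t_n\xi_{n-1}}{Y_{n-1}+\xi_n}$. Hence $\ell_n:=\|\xi_n\|^2+2\ip{\xi_n}{Y_n}$ satisfies
\begin{equation}\label{pot}
\ell_n\le\|t_n\xi_{n-1}\|^2+2\ip{t_n\xi_{n-1}}{Y_{n-1}}=t_n\ell_{n-1}+t_n(t_n-1)\|\xi_{n-1}\|^2 .
\end{equation}
Since $\ip{\xi_n}{y_n-z^*}\ge0$, we also have
\begin{equation}\label{potlow}
\ell_n\ge\|\xi_n\|^2-2D\|\xi_n\|\ge\tfrac12\|\xi_n\|^2-2D^2 .
\end{equation}
Put $H_n=\max\{\ell_n,0\}+2R^2$. Then $\|\xi_n\|^2\le2H_n$ and $H_1\le7R^2/\sigma_1^2$, and \eqref{pot} gives $H_n\le(1+\zeta_n)(1+2\zeta_n)H_{n-1}$. This proves (a) for constant $U$. In case (b) we have $\ell_1=-\|\xi_1\|^2$. So $\ell_n\le0$ for all $n$ by \eqref{pot}, and $\|\xi_n\|\le2D$ by \eqref{potlow}.

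For general $U$, put $F_n=Uy_n-y_n$ and $V_n=(y_n-y_{n-1})/a_n=\mu_nF_{n-1}-\rho_n$. From $\ip{\rho_n-\rho_{n-1}}{V_n}\ge0$ we get $\|V_n\|\le\|\mu_nF_{n-1}-\rho_{n-1}\|$. Moreover,
\[
\mu_nF_n-\rho_n=(1-\sigma_n)V_n+\mu_n(Uy_n-Uy_{n-1}),
\]
and this vector has norm at most $(1-\bar\sigma_n)\|V_n\|$. With $h_n=\|F_n-\xi_n\|$ and $j_n=\mu_{n-1}/\mu_n$, we obtain
\[
h_n\le(1-\bar\sigma_n)\big(j_nh_{n-1}+2R|1-j_n|\big).
\]
Now put $H_n=h_n+2R\ge\|\xi_n\|$ and $\nu'=1-\kappa-\nu>0$. If $j_n\le1$, then $H_n\le\max\{H_{n-1},4R\}$. If $j_n>1$, then $1-\bar\sigma_n\le(1-\nu\sigma_n)(1-\nu'\sigma_n)$ and \eqref{adm} give
\[
H_n\le(1-\bar\sigma_n)j_nH_{n-1}+2\bar\sigma_nR\le(1+\zeta_n)\max\{H_{n-1},2R/\nu'\}.
\]
As $H_1\le4R+R/\sigma_1$, this proves (a).

In case (c), $\rho_n\to0$, so every weak cluster point of $\{y_n\}$ lies in $Z$. Also $u_n-y_{n-1}\to0$. Hence $\limsup\ip{Uz^*-z^*}{u_n-z^*}\le0$. Apply Lemma \ref{xu} to
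\[
\|y_n-z^*\|^2\le\|u_n-z^*\|^2\le(1-\bar\sigma_n)\|y_{n-1}-z^*\|^2+2\sigma_n\ip{Uz^*-z^*}{u_n-z^*}.\qedhere
\]
\end{proof}

\noindent The comparison rests on the following identity. It holds for all $\hz,x\in\Hh$ because $u_n=y_n+a_n\rho_n$:
\begin{equation}\label{key}
\|\hz-y_n\|^2-2a_n\ip{\rho_n}{x-y_n}=\|\hz-u_n\|^2+2a_n\ip{\rho_n}{\hz-x}-a_n^2\|\rho_n\|^2 .
\end{equation}
We first apply it to the HPE method, where the constants are explicit.

\begin{alg}\label{HPE}
Let $\varsigma\in[0,1)$ and $z_0=v$. For $n\ge1$, choose $a_n>0$, set $\Lambda_n=a_1+\dots+a_n$, $\sigma_n=a_n/\Lambda_n$ and $\hz_n=\sigma_nv+(1-\sigma_n)z_{n-1}$, and find $x_n$, $\varepsilon_n\ge0$ and $r_n\in A^{\varepsilon_n}x_n$ such that
\[
\|a_nr_n+x_n-\hz_n\|^2+2a_n\varepsilon_n\le\varsigma^2\|x_n-\hz_n\|^2 .
\]
Set $z_n=\hz_n-a_nr_n$.
\end{alg}

\begin{theorem}\label{THPE}
For every $N\ge1$, Algorithm \ref{HPE} satisfies
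\begin{equation}\label{hpebound}
\sum_{n=1}^N\Lambda_n^2\|x_n-\hz_n\|^2\le\frac{16D^2}{(1-\varsigma^2)^2}\sum_{n=1}^Na_n^2 .
\end{equation}
If $\sup a_n<\infty$ and $\Lambda_n\to\infty$, then $z_n\to P_Zv$. If $a_n\equiv a$, then for every $N$ there is an $n\le N$ with
\[
\|r_n\|\le\frac{14D}{(1-\varsigma^2)aN},\qquad\varepsilon_n\le\frac{24D^2}{(1-\varsigma^2)^2aN^2}.
\]
\end{theorem}

\begin{proof}
Here $\sigma_1=1$ and $t_n=1$, so $a_n\|\rho_n\|\le2\sigma_nD$ by Lemma \ref{lemref}(b). Put $b_n=\|z_n-y_n\|$ and $d_n=\|x_n-\hz_n\|$. Lemma \ref{basic} at $(y_n,\rho_n)$ and \eqref{key} give
\[
b_n^2+(1-\varsigma^2)d_n^2\le(1-\sigma_n)^2b_{n-1}^2+4\sigma_nDd_n .
\]
The last term is at most $\frac12(1-\varsigma^2)d_n^2+8\sigma_n^2D^2/(1-\varsigma^2)$. Multiplying by $\Lambda_n^2$ and summing, we get
\[
\Lambda_N^2b_N^2+\frac{1-\varsigma^2}{2}\sum_{n=1}^N\Lambda_n^2d_n^2\le\frac{8D^2}{1-\varsigma^2}\sum_{n=1}^Na_n^2 .
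\]
This proves \eqref{hpebound}. If $\sup a_n<\infty$ and $\Lambda_n\to\infty$, it also gives $b_n\to0$, and $y_n\to P_Zv$ by Lemma \ref{lemref}(c). If $a_n\equiv a$, some $n\le N$ has $d_n^2\le48D^2/((1-\varsigma^2)N)^2$. Finally, $a\|r_n\|\le2d_n$ and $2a\varepsilon_n\le d_n^2$.
\end{proof}

\begin{remark}
Tseng's step $x_n=J_{a_nS}(\hz_n-a_nT\hz_n)$, $z_n=x_n-a_n(Tx_n-T\hz_n)$ is an HPE step with $\varepsilon_n=0$ whenever $a_n\|Tx_n-T\hz_n\|\le\varsigma\|x_n-\hz_n\|$. Korpelevich's extragradient step for a variational inequality is an HPE step when $a_n\mathsf L\le\varsigma$ \cite{MS}. So Theorem \ref{THPE} applies to the ordinary Halpern versions of both methods.
\end{remark}

\noindent Single-call and inertial methods carry information from the previous iteration. The next definition allows for this.

\begin{definition}\label{DEF}
Let $z_n\in\Hh$ and $q_n\ge0$ for $n\ge0$, and put
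\[
m_n=\sigma_n\big(\|Uz_{n-1}-z_{n-1}\|+q_{n-1}\big),\qquad p_n=q_n+q_{n-1}+m_n .
\]
We call $\{(z_n,q_n)\}$ an \emph{anchored Fej\'er sequence}, with constants $\eta\in[0,1)$ and $K\ge1$, if for each $n\ge1$ there are $\hz_n,x_n\in\Hh$ such that
\begin{gather}
\|\hz_n-G_nz_{n-1}\|\le K\sigma_nq_{n-1},\qquad\|x_n-\hz_n\|\le Kp_n,\label{F1}\\
\|z_n-y\|^2+q_n^2\le\|\hz_n-y\|^2-2a_n\ip{\rho}{x_n-y}+\eta q_{n-1}^2+Km_np_n\label{F2}
\end{gather}
for all $(y,\rho)\in\Gr(A)$.
\end{definition}

\begin{theorem}\label{main}
Let $\{(z_n,q_n)\}$ be an anchored Fej\'er sequence with admissible steps and weights, and let $\sum\sigma_n^2<\infty$.
\begin{itemize}
\item[(a)] The sequence $\{z_n\}$ is bounded and $\sum q_n^2<\infty$.
\item[(b)] If $\sum\sigma_n=\infty$ and $\mu_n\to0$, then $z_n$ converges strongly to $z^*$.
\item[(c)] Suppose that, for some $s>0$,
\begin{equation}\label{rate}
\sigma_n\le\frac sn\quad\text{and}\quad\sum_{k=j}^n\bar\sigma_k\ge\log\frac nj-s\qquad(1\le j\le n).
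\end{equation}
Then, with $y_n$ from Algorithm \ref{REF},
\begin{equation}\label{mainbound}
\|z_N-y_N\|^2+\sum_{n\ge N}q_n^2\le\frac{C(R^2+q_0^2)}{N}\qquad(N\ge1),
\end{equation}
where $C$ depends only on $\eta$, $K$, $s$, $\kappa$ and $C_0$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $b_n=\|z_n-y_n\|$ and $M_n=\sigma_n(R+b_{n-1}+q_{n-1})$. Take $(y,\rho)=(y_n,\rho_n)$ in \eqref{F2}, and use \eqref{key} and \eqref{F1}:
\begin{equation}\label{step}
b_n^2+q_n^2\le\|\hz_n-u_n\|^2+2Ka_n\|\rho_n\|p_n+\eta q_{n-1}^2+Km_np_n .
\end{equation}
Lemma \ref{lemref}(a) gives $a_n\|\rho_n\|\le C_0M_n$ and $m_n\le2M_n$. By \eqref{F1},
\[
\|\hz_n-u_n\|^2\le\big((1-\bar\sigma_n)b_{n-1}+K\sigma_nq_{n-1}\big)^2\le(1-\bar\sigma_n)^2b_{n-1}^2+2KM_nq_{n-1}+K^2M_n^2 .
\]
So the right side of \eqref{step} is at most
\[
(1-\bar\sigma_n)^2b_{n-1}^2+\eta q_{n-1}^2+CM_n(q_n+q_{n-1}+M_n).
\]
Let $\epsilon=(1-\eta)/4$ and $\theta=(1+\eta)/2$, so that $1-\epsilon=\theta+\epsilon$ and $\eta+\epsilon=\theta-\epsilon$. Young's inequality gives
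\[
b_n^2+(\theta+\epsilon)q_n^2\le(1-\bar\sigma_n)^2b_{n-1}^2+(\theta-\epsilon)q_{n-1}^2+CM_n^2 .
\]
Put $E_n=b_n^2+\theta q_n^2$. We have $M_n^2\le6\sigma_n^2(R^2+E_{n-1})$ and
\[
\theta-\epsilon\le\theta(1-\bar\sigma_n)^2+2\sigma_n-\epsilon\le\theta(1-\bar\sigma_n)^2+\sigma_n^2/\epsilon .
\]
Therefore
\begin{equation}\label{rec}
E_n+\epsilon q_n^2\le\chi_nE_{n-1}+C\sigma_n^2R^2,\qquad\chi_n:=(1-\bar\sigma_n)^2+C\sigma_n^2 .
\end{equation}
Since $\sum\sigma_n^2<\infty$, the sequence $\{E_n\}$ is bounded and $\sum q_n^2<\infty$. This proves (a). In case (b), \eqref{rec} and Lemma \ref{xu} give $E_n\to0$, and $y_n\to z^*$ by Lemma \ref{lemref}(c).

In case (c), use $\chi_k\le\exp(-2\bar\sigma_k+(C+1)\sigma_k^2)$. By \eqref{rate}, $\prod_{k=j+1}^n\chi_k\le C(j+1)^2/n^2$ for $0\le j\le n$. Iterating \eqref{rec} from $E_0\le q_0^2$, we get
\[
E_n\le\frac{Cq_0^2}{n^2}+C\sum_{j=1}^n\frac{(j+1)^2}{n^2}\cdot\frac{R^2}{j^2}\le\frac{C(R^2+q_0^2)}{n}.
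\]
Summing \eqref{rec} over $n>N$ now gives
\[
\epsilon\sum_{n>N}q_n^2\le E_N+C\sum_{n>N}\sigma_n^2(E_{n-1}+R^2)\le\frac{C(R^2+q_0^2)}{N}.
\]
As $b_N^2+q_N^2\le2E_N$, this proves \eqref{mainbound}.
\end{proof}

\section{Anchored, Inertial and Viscosity-type Forward-Reflected-Backward Methods}\label{Se4}

\noindent Up to a shift of the index, the following iteration contains Algorithms 3.2 and 4.1 of \cite{IRST} (take $U\equiv v$ and $\beta=1$) and Algorithms 5.1 and 5.4 of \cite{IRST} (take $\beta=1-2\kappa$).

\begin{alg}\label{AFRB}
Let $\delta_0,\delta_1,\bar r>0$, $\vartheta\ge0$, $\beta\in[0,1]$ and $\alpha_n\in(0,1)$, and let $c_n\ge0$ be summable. Choose $w_{-1},w_0\in\Hh$, and write
\[
e_n=w_n-w_{n-1},\qquad\tau_n=\delta_n(Tw_n-Tw_{n-1}).
\]
For $n\ge1$, compute
\begin{align*}
w_n&=J_{\delta_nS}\big(\alpha_nUw_{n-1}+(1-\alpha_n)(w_{n-1}+\vartheta e_{n-1})-\delta_nTw_{n-1}-(1-\beta\alpha_n)\tau_{n-1}\big),\\
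\delta_{n+1}&=\min\Big\{\frac{\bar r\|e_n\|}{\|Tw_n-Tw_{n-1}\|},\ \delta_n+c_n\Big\}.
\end{align*}
\end{alg}

\noindent Here and in Section \ref{Se6}, a fraction with denominator zero is read as $+\infty$. The resolvent step provides the residual $r_n\in Aw_n$ defined by
\begin{equation}\label{res4}
\delta_nr_n=\tau_n-e_n+\alpha_n(Uw_{n-1}-w_{n-1})+(1-\alpha_n)\vartheta e_{n-1}-(1-\beta\alpha_n)\tau_{n-1}.
\end{equation}

\begin{theorem}\label{TFRB}
Let $T$ be Lipschitz and let $3\vartheta+2\bar r<1$. In Algorithm \ref{AFRB} take $\alpha_n=c/(n+d)$ with $d\ge0$, where $c\ge1-\vartheta$ if $U$ is constant, and $(1-\kappa)c>1-\vartheta$ otherwise. Then $w_n$ converges strongly to $z^*$, and
\[
\sum_{n\ge N}\|r_n\|^2=O(1/N).
\]
The implied constant depends on the problem, the starting points and the parameters.
\end{theorem}

\begin{proof}
Let $\mathsf L$ be a Lipschitz constant of $T$. Then $\delta_n\ge\delta_{\min}:=\min\{\delta_1,\bar r/\mathsf L\}$ for $n\ge1$, and $\delta_{n+1}\le\delta_n+c_n$. So $\delta_n$ has a positive limit. Choose $r'>\bar r$ with $3\vartheta+2r'<1$, and put
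\[
k=\frac{\vartheta+r'}{1-\vartheta}<\frac12,\qquad a_n=\frac{\delta_n}{1-\vartheta},\qquad\sigma_n=\frac{\alpha_n}{1-\vartheta}.
\]
For large $n$ we have $\sigma_n\le1$ and $\|\tau_n\|\le(\delta_n/\delta_{n+1})\bar r\|e_n\|\le r'\|e_n\|$. We work only with such $n$, and apply Theorem \ref{main} after discarding the earlier iterates. Define
\[
g_n=\frac{\vartheta e_n-\tau_n}{1-\vartheta},\qquad z_n=w_n+g_n,\qquad q_n^2=(1-k)\|e_n\|^2-\|g_n\|^2 .
\]
Then $\|g_n\|\le k\|e_n\|$, and so $\|e_n\|/2\le q_n\le\|e_n\|$. By \eqref{res4}, $z_n=\hz_n-a_nr_n$, where
\[
\hz_n=z_{n-1}+h_n,\qquad h_n=\sigma_n\big(Uw_{n-1}-w_{n-1}-\vartheta e_{n-1}+\beta\tau_{n-1}\big).
\]
Since $U-I$ is $2$-Lipschitz,
\[
\|\hz_n-G_nz_{n-1}\|\le\sigma_n\big(2\|g_{n-1}\|+\vartheta\|e_{n-1}\|+\|\tau_{n-1}\|\big)\le3\sigma_nq_{n-1}.
\]
In particular $\|h_n\|\le3m_n$. Take $x_n=w_n$. Then $\hz_n-x_n=g_{n-1}-e_n+h_n$ has norm at most $3p_n$, so \eqref{F1} holds. Next,
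\begin{align*}
\|z_n-x_n\|^2-\|\hz_n-x_n\|^2
&\le\|g_n\|^2-\|g_{n-1}-e_n\|^2+12m_np_n\\
&\le\|g_n\|^2-(1-k)\|e_n\|^2+k\|e_{n-1}\|^2-\|g_{n-1}\|^2+12m_np_n\\
&=-q_n^2+q_{n-1}^2-(1-2k)\|e_{n-1}\|^2+12m_np_n\\
&\le-q_n^2+2kq_{n-1}^2+12m_np_n .
\end{align*}
By Lemma \ref{basic}, \eqref{F2} holds with $\eta=2k$ and $K=12$.

Put $\tilde c=c/(1-\vartheta)$. The hypothesis on $c$ allows us to choose $\nu$ with $\nu\tilde c\ge1$. Then
\[
t_n=\frac{n+d-\nu\tilde c}{n+d-1}\cdot\frac{\delta_n}{\delta_{n-1}}\le1+\frac{c_{n-1}}{\delta_{\min}},
\]
so \eqref{adm} holds. Condition \eqref{rate} holds because $(1-\kappa)\tilde c\ge1$. Also $\sum\sigma_n=\infty$ and $\mu_n\to0$. Theorem \ref{main} gives $z_n\to z^*$ and $\sum_{n\ge N}q_n^2=O(1/N)$. Hence $w_n\to z^*$. By \eqref{res4}, $\|r_n\|\le C(q_n+q_{n-1}+1/n)$, and the result follows.
\end{proof}

\begin{remark}
The hypotheses of \cite{IRST} imply $4\vartheta+2\bar r<1$, so their range of $\vartheta$ and $\bar r$ is covered. For a fixed anchor, the common choice $\alpha_n=1/(n+d)$ is covered. The proof also applies to a constant step $\delta$ with $3\vartheta+2\delta\mathsf L<1$, since then $\|\tau_n\|\le\delta\mathsf L\|e_n\|$.
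\end{remark}

\section{A Forward-Reflected-Backward Method that Adapts to the Local Modulus of Continuity}\label{Se5}

\noindent The step size in Algorithm \ref{AFRB} can increase only by a bounded total amount. We now let it grow linearly and drop the Lipschitz assumption. Backtracking for the unanchored method is studied in \cite{MT} and, for continuous $T$, in \cite{MR}. In this section $U\equiv v$.

\begin{alg}\label{AUNI}
Let $\gamma_1>0$, $x_0=z_0=v$ and $\tau_0=0$. For $n\ge1$, put
\[
\sigma_n=\frac2{n+1},\qquad\hz_n=\sigma_nv+(1-\sigma_n)z_{n-1}.
\]
Start with $\gamma=\gamma_1$ if $n=1$, and with $\gamma=\frac n{n-1}a_{n-1}$ otherwise. Compute
\[
x=J_{\gamma S}(\hz_n-\gamma Tx_{n-1}),\qquad\tau=\gamma(Tx-Tx_{n-1}),
\]
and halve $\gamma$ until
\begin{equation}\label{test}
4\|\tau\|^2\le\|x-\hz_n\|^2+\|\hz_n-z_{n-1}\|^2+\|\tau_{n-1}\|^2 .
\end{equation}
Set $a_n=\gamma$, $x_n=x$, $\tau_n=\tau$, $z_n=x_n-\tau_n$ and $r_n=(\hz_n-z_n)/a_n\in Ax_n$.
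\end{alg}

\noindent The accepted iterates satisfy \eqref{FRAB}. Each trial uses one forward and one backward evaluation. The number of trials rejected in the first $n$ iterations is exactly $\log_2(n\gamma_1/a_n)$.

\begin{lemma}\label{lemuni}
Every iteration of Algorithm \ref{AUNI} ends after finitely many trials. With $q_0=0$ and $q_n^2=\|\tau_n\|^2+\frac12\|x_n-\hz_n\|^2$, there is an absolute constant $C$ such that
\begin{equation}\label{unib}
\|z_N-z^*\|\le CD,\qquad\sum_{n\ge N}q_n^2\le\frac{CD^2}N,\qquad a_N\|r_N\|\le2q_N\qquad(N\ge1).
\end{equation}
\end{lemma}

\begin{proof}
We have $x-x_{n-1}=(x-\hz_n)+(\hz_n-z_{n-1})-\tau_{n-1}$. So the right side of \eqref{test} is at least $\|x-x_{n-1}\|^2/3$. The trial point is $x(\gamma)=J_{\gamma B}\hz_n$, where $B=S+Tx_{n-1}$ is a translate of $S$. By Lemma \ref{facts}(ii) it has a limit as $\gamma\downarrow0$.

If this limit is not $x_{n-1}$, then $\tau\to0$ while the right side of \eqref{test} stays away from zero. If the limit is $x_{n-1}$, then $\|\tau\|/\gamma\to0$. In that case either $\|x(\gamma)-\hz_n\|/\gamma$ is bounded below for small $\gamma$, or $x(\gamma)\equiv\hz_n=x_{n-1}$ and $\tau=0$. In every case \eqref{test} holds for small $\gamma$.

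By \eqref{test},
\[
\|\tau_n\|^2-\|x_n-\hz_n\|^2\le-q_n^2+\tfrac12q_{n-1}^2+\tfrac12m_n^2 .
\]
So Lemma \ref{basic} shows that $\{(z_n,q_n)\}$ is an anchored Fej\'er sequence with $\eta=1/2$ and $K=2$. We have $\sigma_1=1$ and $t_n=(n-1)a_n/(na_{n-1})\le1$, so we may take $C_0=2$. Condition \eqref{rate} holds with $s=2$, and $R=D$. Theorem \ref{main}(c) and Lemma \ref{lemref}(a) give the first two bounds. The third follows from $a_nr_n=\hz_n-x_n+\tau_n$.
\end{proof}

\noindent Write $\mathcal R_N=\big(\frac1N\sum_{N<n\le2N}\|r_n\|^2\big)^{1/2}$. This is an upper bound for $\min_{N<n\le2N}\|r_n\|$.

\begin{theorem}\label{TUNI}
There are absolute constants $C$ and $C_1$ for which Algorithm \ref{AUNI} has the following properties.
\begin{itemize}
\item[(a)] If $T$ is $\mathsf L$-Lipschitz on the closed ball with center $z^*$ and radius $C_1D$, then
\[
\mathcal R_N\le C\Big(\frac{\mathsf LD}N+\frac D{\gamma_1N^2}\Big)\qquad(N\ge1).
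\]
At most $\max\{0,\log_2(7n\gamma_1\mathsf L)\}$ trials are rejected in the first $n$ iterations.
\item[(b)] If $T$ is uniformly continuous on bounded sets, then $x_n$ converges strongly to $P_Zv$. For large $n$, at most $2\log_2n$ trials are rejected in the first $n$ iterations.
\item[(c)] In case (b), let $\omega$ be a concave nondecreasing function on $[0,\infty)$ that vanishes only at $0$. Suppose that $\|Tx-Ty\|\le\omega(\|x-y\|)$ for all $x,y$ in some neighborhood of $P_Zv$. Then $\mathcal R_N\le C\omega(D/N)$ for all large $N$.
\end{itemize}
\end{theorem}

\begin{proof}
If $D=0$, all iterates equal $v$ and no trial is rejected. So let $D>0$. Call $n$ \emph{critical} if a trial is rejected in iteration $n$. For critical $n$, let $x_n'$ be the last rejected point. It was computed with $\gamma=2a_n$. Put $\Delta_n=\|Tx_n'-Tx_{n-1}\|$. The failure of \eqref{test} gives
\begin{equation}\label{fail}
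4a_n\Delta_n>\max\Big\{\frac{\|x_n'-x_{n-1}\|}{\sqrt3},\ \sigma_n\|z_{n-1}-v\|,\ \|x_n'-\hz_n\|\Big\}.
\end{equation}
Lemma \ref{facts}(ii) gives $\|x_n'-\hz_n\|\le2\|x_n-\hz_n\|$. Hence, by \eqref{unib},
\begin{equation}\label{close}
\|x_n'-z_{n-1}\|+\|x_{n-1}-z_{n-1}\|\le CD/\sqrt n .
\end{equation}
In particular, $x_n'$ and $x_{n-1}$ lie within $C_1D$ of $z^*$, for an absolute constant $C_1$.

(a) For critical $n$, \eqref{fail} gives $a_n>1/(7\mathsf L)$. For the other $n\ge2$ we have $a_n=na_{n-1}/(n-1)$. By induction, $a_n\ge\min\{n\gamma_1,1/(7\mathsf L)\}$. Both assertions now follow from \eqref{unib} and the formula for the number of rejections.

(b) We show that $\mu_n\to0$. For noncritical $n\ge2$ we have $\mu_n=\frac{n-1}{n+1}\mu_{n-1}$. So it suffices to treat the case of infinitely many critical indices, and to let $n\to\infty$ along them. By \eqref{close} and uniform continuity, $\Delta_n\to0$. The vector
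\[
\frac{\hz_n-x_n'}{2a_n}+Tx_n'-Tx_{n-1}
\]
belongs to $Ax_n'$, and by \eqref{fail} its norm is at most $3\Delta_n$. Since $v\notin Z$ and $\Gr(A)$ is closed, $\liminf\|x_n'-v\|>0$. By \eqref{close}, $\liminf\|z_{n-1}-v\|>0$. Then \eqref{fail} gives $\mu_n<4\Delta_n/\|z_{n-1}-v\|\to0$.

Theorem \ref{main}(b) yields $z_n\to z^*$, and hence $x_n\to z^*$. The number of rejections equals $\log_2(\gamma_1n(n+1)\mu_n/2)$, which is eventually at most $2\log_2n$.

(c) For large critical $n$, the points $x_n'$ and $x_{n-1}$ lie in the given neighborhood. Also $\sigma_n\|z_{n-1}-v\|\ge D/n$, because $\|z_{n-1}-v\|\to D$. Concavity gives
\[
\omega(t)\le\max\{t,D/n\}\,\frac{\omega(D/n)}{D/n}\qquad(t\ge0).
\]
So \eqref{fail} implies
\[
a_n>\underline a_n:=\frac{D/n}{7\omega(D/n)} .
\]
The sequence $\{\underline a_n\}$ is nonincreasing. By induction from some index $n_1$, we get $a_n\ge\min\{\underline a_n,na_{n_1}/n_1\}$, and the minimum equals $\underline a_n$ for large $n$. Thus $a_n\ge\underline a_{2N}\ge\underline a_N/2$ for $N<n\le2N$ and large $N$. By \eqref{unib}, $\mathcal R_N\le CD/(N\underline a_N)=7C\omega(D/N)$.
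\end{proof}

\begin{remark}
If $T$ is $\mathsf L_*$-Lipschitz near the limit, part (c) gives $\mathcal R_N\le C\mathsf L_*D/N$ for large $N$, however large the Lipschitz constant is elsewhere. If $T$ is H\"older continuous with exponent $\alpha$ near the limit, the rate is $O(N^{-\alpha})$. The algorithm uses none of these constants. In finite dimensions, parts (b) and (c) apply to every continuous monotone $T$.
\end{remark}

\section{An Anchored Adaptive Golden Ratio Algorithm}\label{Se6}

\noindent Let $S=\partial f$, where $f$ is proper, convex and lower semicontinuous, and let $U\equiv v$. We add an anchor to the adaptive algorithm of \cite{GRAAL}. The step size rule is that of \cite{GRAAL}, with a slightly smaller growth factor $\varrho$. No step is ever rejected.

\begin{alg}\label{AGR}
Let $1<\varphi<\frac{1+\sqrt5}2$, $1<\varrho<\frac1\varphi+\frac1{\varphi^2}$, $0<\lambda_0\le\bar\lambda$, $\theta_0=1$, $w_0\in\Hh$ and $\hz_0=v$. For $n\ge0$, compute
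\[
w_{n+1}=J_{\lambda_nS}(\hz_n-\lambda_nTw_n),\qquad z_n=\frac{(\varphi-1)w_{n+1}+\hz_n}{\varphi},
\]
where, for $n\ge1$,
\begin{gather*}
\lambda_n=\min\Big\{\varrho\lambda_{n-1},\ \frac{\varphi\theta_{n-1}}{4\lambda_{n-1}}\frac{\|w_n-w_{n-1}\|^2}{\|Tw_n-Tw_{n-1}\|^2},\ \bar\lambda\Big\},\qquad\theta_n=\frac{\varphi\lambda_n}{\lambda_{n-1}},\\
\Gamma_n=\lambda_0+\dots+\lambda_n,\qquad\sigma_n=\frac{\lambda_n}{\Gamma_n},\qquad\hz_n=\sigma_nv+(1-\sigma_n)z_{n-1}.
\end{gather*}
\end{alg}

\noindent Put $\Gamma_0=\lambda_0$, $\psi=1-1/\varphi$, $d_n=\hz_n-w_{n+1}$, $e_n=w_n-w_{n-1}$ and $h_n=\hz_n-z_{n-1}$. For $n\ge1$,
\begin{equation}\label{gr1}
s_n:=\frac{d_{n-1}}{\lambda_{n-1}}-Tw_{n-1}\in\partial f(w_n),\qquad r_n:=s_n+Tw_n\in Aw_n,
\end{equation}
and
\begin{equation}\label{gr2}
z_n=\hz_n-\psi d_n,\qquad z_{n-1}-w_n=\frac{d_{n-1}}\varphi,\qquad e_{n+1}=\frac{d_{n-1}}\varphi+h_n-d_n .
\end{equation}
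The next lemma adapts the energy estimate of \cite{GRAAL}.

\begin{lemma}\label{lemgr}
There are numbers $q_n\ge0$ such that $\{(z_n,q_n)\}$ is an anchored Fej\'er sequence with $x_n=w_n$ and $a_n=\psi\lambda_n$. They satisfy $\|d_n\|\le Cq_n$ for $n\ge0$ and $a_n\|r_n\|\le Cq_{n-1}$ for $n\ge1$. The steps and weights are admissible, and $\sum\sigma_n^2<\infty$.
\end{lemma}

\begin{proof}
Let $(y,\rho)\in\Gr(A)$. The subgradient inequalities at $w_{n+1}$, $w_n$ and $y$ give
\[
\ip{s_{n+1}}{w_{n+1}-y}\ge f(w_{n+1})-f(y)\ge\ip{s_n}{e_{n+1}}+\ip{\rho-Ty}{w_n-y}.
\]
Add $\ip{Tw_n}{w_{n+1}-y}$ to both sides and use the monotonicity of $T$. This gives
\[
\ip{d_n}{w_{n+1}-y}\ge\lambda_n\ip{\rho}{w_n-y}+\lambda_n\ip{r_n}{e_{n+1}}.
\]
By \eqref{gr2},
\[
\|z_n-y\|^2=\|\hz_n-y\|^2-\psi(1+1/\varphi)\|d_n\|^2-2\psi\ip{d_n}{w_{n+1}-y}.
\]
Hence
\begin{equation}\label{gr3}
\|z_n-y\|^2\le\|\hz_n-y\|^2-2a_n\ip{\rho}{w_n-y}+\psi B_n,
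\end{equation}
where $B_n=-(1+1/\varphi)\|d_n\|^2-2\lambda_n\ip{r_n}{e_{n+1}}$.

Put $P_n=\frac12\theta_n\|e_{n+1}\|^2$. The step size rule gives
\begin{equation}\label{gr4}
\lambda_n^2\|Tw_n-Tw_{n-1}\|^2\le\tfrac14\theta_n\theta_{n-1}\|e_n\|^2=\tfrac12\theta_nP_{n-1}.
\end{equation}
So $2\lambda_n\|Tw_n-Tw_{n-1}\|\|e_{n+1}\|\le P_n+P_{n-1}$. By \eqref{gr2},
\[
-\frac{2\lambda_n}{\lambda_{n-1}}\ip{d_{n-1}}{e_{n+1}}=\theta_n\Big(\|d_n-h_n\|^2-\frac{\|d_{n-1}\|^2}{\varphi^2}\Big)-2P_n .
\]
Let $c_0=1+1/\varphi-\varphi\varrho\in(0,1)$, note that $\theta_n\le\varphi\varrho<2$, and put
\[
Q_n=c_0\|d_n\|^2+\theta_n\Big(\frac{\|d_{n-1}\|^2}{\varphi^2}+\|h_n\|^2\Big).
\]
With \eqref{gr1}, the preceding estimates give
\[
B_n\le-Q_n-P_n+P_{n-1}+4\|h_n\|(\|d_n\|+\|h_n\|).
\]
By \eqref{gr2}, $P_n\le(3/c_0)Q_n$. Thus $P_n\le\eta(P_n+Q_n)$ with $\eta=3/(3+c_0)$. Define
\[
q_n^2=\psi(P_n+Q_n)\quad(n\ge1),\qquad q_0^2=\psi\big(c_0\|d_0\|^2+P_0/\eta\big).
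\]
Then $\|d_n\|\le Cq_n$ and $\psi P_{n-1}\le\eta q_{n-1}^2$. Since $\|h_n\|\le m_n$, inequality \eqref{gr3} implies \eqref{F2}. Condition \eqref{F1} follows from $\hz_n=G_nz_{n-1}$ and $\hz_n-w_n=h_n+d_{n-1}/\varphi$. By \eqref{gr1} and \eqref{gr4},
\[
\lambda_n\|r_n\|\le\varrho\|d_{n-1}\|+\sqrt{P_{n-1}}\le Cq_{n-1}.
\]
Finally, $\mu_n=1/(\psi\Gamma_n)$, so $t_n=1$, and
\begin{equation}\label{gr5}
\sum_{n\ge1}\sigma_n^2\le\sum_{n\ge1}\frac{\lambda_n^2}{\Gamma_n\Gamma_{n-1}}\le\frac{\bar\lambda}{\lambda_0}.\qedhere
\end{equation}
\end{proof}

\begin{theorem}\label{TGR}
Let $S=\partial f$, and suppose that every point of $\Hh$ has a neighborhood on which $T$ is Lipschitz. Then the sequence $\{w_n\}$ of Algorithm \ref{AGR} converges strongly to $P_Zv$, $\inf_n\lambda_n>0$, and
\[
\sum_{n\ge N}\|r_n\|^2=O(1/N).
\]
The implied constant depends on the problem, the starting points and the parameters.
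\end{theorem}

\begin{proof}
By Lemma \ref{lemgr} and Theorem \ref{main}(a), $\{z_n\}$ is bounded and $\sum q_n^2<\infty$. Hence $m_n\le C\sigma_n$, $\sum p_n^2<\infty$ and $z_{n-1}-w_n\to0$.

We first show that $\{z_n\}$ converges strongly. If $\Gamma_n\to\infty$, then $\mu_n\to0$ and $\sum\sigma_n=\infty$, and Theorem \ref{main}(b) gives $z_n\to z^*$.

Suppose instead that $\sum\lambda_n<\infty$. Then $\sum m_n<\infty$. Put $\Sigma_j=\sum_{n\ge j}a_n^2$. By the Abel--Dini theorem, $\sum_ja_j^2/\Sigma_j=\infty$. On the other hand, $\sum_ja_j^2\|r_j\|^2<\infty$ by Lemma \ref{lemgr}. Therefore
\begin{equation}\label{dini}
\liminf_{j\to\infty}\Sigma_j\|r_j\|^2=0 .
\end{equation}
Fix $j\ge1$, and consider the exact proximal sequence
\[
y'_{j-1}=w_j,\qquad y'_n=J_{a_nA}y'_{n-1}\quad(n\ge j).
\]
By Lemma \ref{facts}(ii), its residuals $\rho_n'=(y'_{n-1}-y'_n)/a_n$ satisfy $\|\rho'_n\|\le\|r_j\|$. Since $\sum a_n<\infty$, the sequence $\{y'_n\}$ converges strongly. Put $b'_n=\|z_n-y'_n\|$. Test \eqref{F2} at $(y'_n,\rho'_n)$, and use \eqref{key} with $y'_{n-1}$ in place of $u_n$. We obtain
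\[
(b'_n)^2\le(b'_{n-1}+m_n)^2+a_n^2\|r_j\|^2+Cp_n^2\qquad(n\ge j),
\]
with $C$ independent of $j$. By induction,
\[
\sup_{n\ge j}b'_n\le\|z_{j-1}-w_j\|+\sum_{n\ge j}m_n+\Big(\Sigma_j\|r_j\|^2+C\sum_{n\ge j}p_n^2\Big)^{1/2}.
\]
By \eqref{dini}, the right side is arbitrarily small for suitable $j$. So $\{z_n\}$ is a Cauchy sequence.

In both cases $\{w_n\}$ converges strongly, and $T$ is $\mathsf L$-Lipschitz near its limit for some $\mathsf L$. Since $\theta_{n-1}/\lambda_{n-1}=\varphi/\lambda_{n-2}$, for large $n$ we have
\[
\lambda_n\ge\min\Big\{\lambda_{n-1},\ \frac{\varphi^2}{4\bar\lambda\mathsf L^2}\Big\}.
\]
Thus $\underline\lambda:=\inf_n\lambda_n>0$. This excludes the second case, so $w_n\to z^*$.

It remains to check \eqref{rate}. We have $\sigma_n\le\bar\lambda/(n\underline\lambda)$. Also
\[
\log\frac{\Gamma_k}{\Gamma_{k-1}}\le\frac{\lambda_k}{\Gamma_{k-1}}=\sigma_k+\frac{\lambda_k^2}{\Gamma_k\Gamma_{k-1}}.
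\]
Summing this and using \eqref{gr5}, we get
\[
\sum_{k=j}^n\sigma_k\ge\log\frac{n\underline\lambda}{j\bar\lambda}-\frac{\bar\lambda}{\lambda_0}.
\]
So Theorem \ref{main}(c) applies. Since $\|r_n\|\le Cq_{n-1}/\underline\lambda$, the proof is complete.
\end{proof}

\begin{remark}
In infinite dimensions a locally Lipschitz map need not be Lipschitz on bounded sets, so boundedness of the iterates does not bound the steps from below. In Theorem \ref{TGR} it is strong convergence that does so.
\end{remark}

\section{Conclusion and future research}\label{Se7}

\noindent An anchor with suitable weights of order $1/n$ gives the methods studied here both strong convergence and, under Lipschitz continuity, the optimal best-iterate rate. This answers the rate question of \cite{IRST} for the best iterate and constant inertia. It also provides the anchored golden ratio algorithm asked for there, in the setting $S=\partial f$ of \cite{GRAAL}. To treat another method, one has only to check Definition \ref{DEF} and conditions \eqref{adm} and \eqref{rate}.

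Two questions remain. The first is to decide which anchored Fej\'er sequences also have a last-iterate rate of order $1/n$. The second is whether Theorem \ref{TGR} has an analogue, still without rejected steps, for an arbitrary maximal monotone $S$. Our proof uses the subgradient inequality at three points, and monotonicity alone does not provide it.

\end{document}
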